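# How Much of the Centroid Does Tolerance-Constrained Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier meets a false-positive tolerance $\tau$ when its threshold is at least the upper $\tau$-quantile of the negative scores. This quantile is not convex in the weights, so $\tau$-FPL replaces it by the centroid of the worst $\tau$ fraction of scores. We ask how far toward the centroid one must move to obtain convexity. For log-concave negatives, and more generally for $(-1)$-concave negatives with finite mean, the answer is exactly the fraction $3\tau/(2+\tau)$ of the way. This holds in every dimension $d\ge2$ and needs no symmetry. The same constant is exact for expected order statistics at every sample size. The resulting convex threshold wastes only $O(\tau^2)$ of the tolerance on log-concave data, whereas the centroid wastes a constant fraction, and the order $\tau^2$ is optimal. We also obtain a ranking algorithm with linear-time iterations and a false-positive guarantee for out-of-bootstrap averaging.

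## 1 Introduction

In screening and alarm systems, the designer is often given a tolerance $\tau$ for false positives and must detect as many positives as that tolerance allows. This is Neyman–Pearson classification. Even for linear scores, the classifiers that respect the tolerance form a non-convex set.

Earlier work handles this difficulty in three ways. The first replaces the constraint by a conservative convex one (Nemirovski and Shapiro, 2006; Rigollet and Tong, 2011). The $\tau$-FPL method of Zhang et al. (2018) belongs here. Its authors prove that ranking against the quantile is NP-hard, and rank instead against the centroid of the worst negatives, which is the conditional value-at-risk of Rockafellar and Uryasev (2000). This is cautious, and their experiments often improve when training uses $2\tau$. The second way treats a more accurate non-convex problem by local or sequential methods (Hong et al., 2014; Mackey et al., 2018; Chen and Jiang, 2026), generally without a global guarantee. The third looks for distributions under which the constraint is already convex, using symmetry (Meyer and Reisner, 1991; Lagoa et al., 2005) or a parametric model (Zhang and Lisser, 2026).

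In this paper, we consider the thresholds between the quantile and the centroid, and find the first one that is convex for all log-concave distributions. It puts weight $3\tau/(2+\tau)$ on the centroid. At $\tau=1\%$ it uses at least $98.5\%$ of the tolerance, whereas the centroid may use only $36.8\%$. The proof rests on a sharp inequality for sections of planar densities, with equality for triangles. We apply the result to both stages of $\tau$-FPL: scoring, and the averaging of classifiers over random splits.

## 2 From the Quantile to the Centroid

In this section, we define the mixed threshold, determine when it is convex, and bound its false-positive rate.

Let $d\ge2$, and let $X\in\mathbb R^d$ have the negative distribution $\mathbb P^-$. The classifier $(w,b)$ predicts positive when $w^\top x>b$. Its false-positive rate (FPR) is $S_w(b)=\mathbb P(w^\top X>b)$. Put $F_w=1-S_w$.

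**Definition 1.** For $s>0$, let $\mathcal C_s$ be the class of probability laws with a density $V^{-(d+1/s)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex. Let $\mathcal C_0$ be the class with log-concave densities. A law is *admissible* if it lies in $\mathcal C_1$ and has finite mean.

The members of $\mathcal C_s$ are the full-dimensional $(-s)$-concave laws of Borell (1975). We use three of his results:

- The classes increase with $s$.
- They are preserved by surjective linear maps, with $d$ replaced by the new dimension.
- For $w\ne0$, the functions $F_w^{-s}$ and $S_w^{-s}$ are convex. When $s=0$, $\log F_w$ and $\log S_w$ are concave.

Admissible laws include all log-concave laws, Student laws with more than one degree of freedom, and their restrictions to convex sets.

Let $q_\tau(w)$ be the upper $\tau$-quantile of $w^\top X$, with $q_\tau(0)=0$. The centroid score is $c_\tau(w)=\frac1\tau\int_0^\tau q_a(w)\,da$. For $n$ independent negatives, let $Y_{[1]}\ge\dots\ge Y_{[n]}$ be their ordered scores. For $\theta\in[0,1]$, define the *mixed thresholds*
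$$
\rho^\theta_\tau(w)=(1-\theta)q_\tau(w)+\theta c_\tau(w),\qquad
\rho^\theta_{k,n}(w)=\mathbb E\Big[(1-\theta)Y_{[k]}+\frac\theta k\sum_{j=1}^kY_{[j]}\Big].
$$
The choice $\theta=0$ corresponds to the original ranking problem. The choice $\theta=1$ corresponds to $\tau$-FPL and is convex for every law with finite mean. Put
$$
\theta_\tau=\frac{3\tau}{2+\tau}.
$$

**Theorem 1.** *Fix $d\ge2$ and $\theta\in[0,1]$.*

*(a) For $0<\tau<1$, the function $\rho_\tau^\theta$ is convex for every admissible law if and only if $\theta\ge\theta_\tau$.*

*(b) For $2\le k<n$, the function $\rho^\theta_{k,n}$ is convex for every admissible law if and only if $\theta\ge\theta_{k/n}=3k/(2n+k)$.*

*In both parts, every smaller weight fails for the uniform law on the product of a triangle and a cube.*

When $\theta$ has this critical value, we write simply $\rho_\tau$ and $\rho_{k,n}$. The next proposition measures how much of the tolerance these thresholds use.

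**Proposition 1.** *Let $\mathbb P^-\in\mathcal C_s$ with $0\le s<1$, and let $w\ne0$. Then*
$$
\tau e^{-\theta/(1-s)}\le S_w\big(\rho_\tau^\theta(w)\big)\le\tau ,
$$
*and, for $2\le k<n$,*
$$
\frac{k-1}{n}\,e^{-\theta/(1-s)}\le S_w\big(\rho_{k,n}^\theta(w)\big)\le\frac kn .
$$

For log-concave negatives, the cone $K_\tau=\{(w,b):\rho_\tau(w)\le b\}$ is therefore convex. Since $e^{-\theta_\tau}\ge1-\frac32\tau$, it satisfies
$$
\{\mathrm{FPR}\le\tau-\tfrac32\tau^2\}\subseteq K_\tau\subseteq\{\mathrm{FPR}\le\tau\}.\tag{1}
$$
Theorem 3 below shows that no choice of convex set achieves a gap $o(\tau^2)$ for all log-concave laws.

### 2.1 Comparison to Earlier Convexity Results

**Symmetric laws.** For $\tau\le1/2$, the quantile itself is convex when the law is uniform on a centrally symmetric convex body. This is due to Meyer and Reisner (1991) and independently to Ball. It extends to symmetric log-concave laws (Lagoa et al., 2005) and to symmetric heavy-tailed laws of Borell's type (Bobkov, 2010). Triangles are the classical counterexample without symmetry. Theorem 1 shows that they are the worst case, and gives the exact correction.

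**The centroid.** Nemirovski and Shapiro (2006) show that the centroid gives the least conservative approximation obtainable from a convex majorant of the step function. For log-concave laws, Grünbaum's inequality gives
$$
\tau/e\le S_w(c_\tau(w))\le(1-1/e)\tau .
$$
See Huang, Slomka and Werner (2019, Theorem 1.1 and its proof), where $c_\tau$ is the support function of the Ulam floating body. To our knowledge, the published guarantees for convex approximations over all log-concave laws lose a constant factor in this way. In (1) the factor is $1+O(\tau)$.

**Mixtures.** Combinations of quantiles and tail means are used in insurance under the name GlueVaR (Belles-Sampera et al., 2014). Our contribution is their convexity in $w$ and the critical weight.

## 3 Learning with the Mixed Threshold

We treat scoring first and then thresholding.

### 3.1 Mixed-Threshold Ranking

Let $L$ be a convex, non-increasing, $G$-Lipschitz loss. The population form of the quantile ranking problem of Zhang et al. is
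$$
\min_{\|w\|\le B}\ \mathcal R_\tau(w),\qquad \mathcal R_\tau(w)=\mathbb E\,L\big(w^\top x^+-q_\tau(w)\big),
$$
where $x^+\sim\mathbb P^+$ and the norm is Euclidean. Take $\tau=k/n$ and replace $q_\tau$ by $\rho_{k,n}$. By Theorem 1(b), the new problem is convex.

The mixed statistic of a single batch need not be convex. Its gradient is nevertheless an unbiased subgradient of the convex function $\rho_{k,n}$. We can therefore use the stochastic saddle-point method of Nemirovski et al. (2009).

**Algorithm 1.** Set $w_1=0$, $b_1=\lambda_1=0$, $\eta=B/(G\sqrt T)$ and $\eta'=G/(B\sqrt T)$. For $i=1,\dots,T$:

1. Draw a fresh positive $x^+$ and $n$ fresh negatives.
2. Rank the negatives by $w_i$, or by a fixed unit vector if $w_i=0$. Form $g_i=(1-\theta_\tau)x^-_{[k]}+\frac{\theta_\tau}{k}\sum_{j\le k}x^-_{[j]}$.
3. Choose $h_i\in\partial L(w_i^\top x^+-b_i)$ and update, with $\Pi$ denoting projection:
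$$
\begin{aligned}
w_{i+1}&=\Pi_{\|w\|\le B}\big(w_i-\eta(h_ix^++\lambda_ig_i)\big),\\
b_{i+1}&=\Pi_{[-B,B]}\big(b_i+\eta(h_i+\lambda_i)\big),\\
\lambda_{i+1}&=\Pi_{[0,G]}\big(\lambda_i+\eta'(w_i^\top g_i-b_i)\big).
\end{aligned}
$$

Return $\bar w=\frac1T\sum_{i\le T}w_i$.

### 3.2 Convergence and Cost

**Theorem 2.** *Suppose $\|x\|\le1$ in both classes and $\mathbb P^-\in\mathcal C_s$ with $s<1$. The law $\mathbb P^+$ is otherwise arbitrary. Let $2\le k<n$, $\tau=k/n$ and $\tau'=(1-\frac1k)\tau e^{-\theta_\tau/(1-s)}$. Each iteration of Algorithm 1 takes $O(nd)$ operations, and*
$$
\mathbb E\,\mathcal R_\tau(\bar w)\le\min_{\|w\|\le B}\mathcal R_{\tau'}(w)+\frac{7BG}{\sqrt T}.
$$

For log-concave negatives and $k\ge1/\tau$, we have $\tau'\ge\tau-\frac52\tau^2$. The same analysis with the centroid gives only $\tau'\approx\tau/e$.

When both classes are log-concave, the surrogate loss can also be dropped. Let $\sigma\in(0,1)$ be a tolerance for false negatives, and let $\rho^+_\sigma$ be the mixed threshold of $\mathbb P^+$.

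**Corollary 1.** *For log-concave classes, the function $w\mapsto\rho_\tau(w)+\rho^+_\sigma(-w)$ is convex. Wherever it is negative, the classifier $(w,\rho_\tau(w))$ has false-positive rate at most $\tau$ and false-negative rate at most $\sigma$. It is negative at every $w\ne0$ for which some threshold gives rates below $\tau e^{-\theta_\tau}$ and $\sigma e^{-\theta_\sigma}$.*

### 3.3 Out-of-Bootstrap Averaging

Zhang et al. split the data repeatedly, fit weights on one part and a threshold on the other, and in one version average both over the rounds. They give no bound on the FPR of the average. Without assumptions it can equal 1. For negatives uniform on the $N$ standard basis vectors, each rule $x_r>0$ has FPR $1/N$, and their average accepts every negative.

Let $A(\tau)$ be the supremum of the FPR of a convex combination of classifiers $(w_r,b_r)$, each with FPR at most $\tau$. The supremum is over all dimensions, all laws in $\mathcal C_1$, and any number of classifiers.

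**Theorem 3.** *For $0<\tau<1/e$, let $a\in(0,1)$ solve $ae^{-\theta_a}=\tau$. Then*
$$
1-e^{-\tau/(1-\tau)}\le A(\tau)\le1-(1-a)^{1-\theta_a/2}.
$$
*In particular, as $\tau\to0$,*
$$
\tau+\tfrac12\tau^2-O(\tau^3)\le A(\tau)\le\tau+\tfrac34\tau^2+O(\tau^3).
$$
*For $\tau>1/e$, we have $A(\tau)=1$. The lower bounds already hold for log-concave laws.*

Suppose each of $N$ rounds meets the tolerance with probability at least $1-\delta/N$, for example through the held-out order-statistic rule of Tong et al. (2018). Then, with probability at least $1-\delta$, the averaged classifier has FPR at most $A(\tau)$, whichever method fitted the weights.

The lower bound also proves the optimality claim after (1). A convex set that contains all classifiers meeting a given tolerance must contain their averages.

## 4 An Inequality for Planar Sections

We now state the result behind Theorem 1. For an integrable $f\ge0$ of compact support in $\mathbb R^2$, put
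$$
p(t)=\int f(t,z)\,dz,\qquad F(t)=\int_{-\infty}^tp,\qquad M(t)=\min_{m\in\mathbb R}\int(z-m)^2f(t,z)\,dz .
$$
Thus $M$ is the moment of inertia of a section, and $F$ is the mass behind it.

**Theorem 4.** *Let $D\subset\mathbb R^2$ be compact and convex with non-empty interior. Let $V:D\to(0,\infty)$ be continuous and convex, and let $f=V^{-3}\mathbf 1_D$. Then $M/F^{3/2}$ is non-increasing on $\{F>0\}$.*

For the uniform law on $\{|z|\le t\le1\}$, the ratio is constant on $(0,1]$.

The proof uses three lemmas. Call a function $g\ge0$ on a planar convex set *good* if $g^{-1/3}$ is convex, where $0^{-1/3}=\infty$.

**Lemma 1 (Affine case).** *Theorem 4 holds when $V$ is affine.*

**Lemma 2 (Splitting).** *Let $g$ be good and bounded. For a non-zero pair $\xi=(\ell,\gamma)$, with $\ell$ an affine function and $\gamma\in\mathbb R$, define*
$$
g_\xi(x)=\int_0^{g(x)^{1/3}}3v^2\,\mathbf 1\{v\ell(x)<\gamma\}\,dv .
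$$
*Then $g_\xi$ is good. Unless $\gamma=\ell(x)=0$, the map $\xi\mapsto g_\xi(x)$ is continuous at $\xi$, and $g_\xi(x)+g_{-\xi}(x)=g(x)$.*

**Lemma 3 (Boundedness).** *Let $h\ge0$ be finite on a convex subset of $\mathbb R^j$, with $h^{-1/(j+1)}$ convex and $\int h\le1$. If $h\ge c>0$ on a set of measure at least $c$, then $h$ is bounded by a constant depending only on $c$ and $j$.*

Lemma 3 lets us choose an extremal counterexample, Lemma 2 forces it to be affine, and Lemma 1 rules it out. This strategy comes from the localization method of Lovász and Simonovits (1993), in the extreme-point form of Fradelizi and Guédon (2004, 2006). Our functionals include integrals over lines, so we give the whole argument.

To connect Theorem 4 with thresholds, write
$$
Q(w,u)=q_{1-u}(w),\qquad I(w,u)=\int_0^uQ(w,y)\,dy .
$$

**Lemma 4.** *For an admissible law and $0<u<1$, the function*
$$
\Psi_u(w)=Q(w,u)-\frac{3}{2u}I(w,u)
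$$
*is convex on $\mathbb R^d$.*

In words, a quantile minus $3/2$ times the mean of the scores below it is convex in the weights.

## 5 Worked Examples

Table 1 gives the fraction of the tolerance used by each population threshold. The entries are calculated from the two score laws.

| Threshold | Exponential scores | Uniform scores |
|---|---|---|
| Centroid $c_\tau$ | $1/e\approx0.368$ | $0.5$ |
| Centroid $c_{2\tau}$ | $2/e\approx0.736$ | $1$ |
| Mixed $\rho_\tau$ | $e^{-\theta_\tau}$ | $1-\theta_\tau/2$ |
| Mixed, $\tau=5\%$ | $0.929$ | $0.963$ |
| Mixed, $\tau=1\%$ | $0.985$ | $0.993$ |

*Table 1: FPR divided by $\tau$.*

Doubling $\tau$ is exact for uniform scores. However, training at any multiple of $\tau$ leaves a ratio $e/2$ between the two columns, and both score laws can occur as coordinates of a single log-concave vector. Retuning the level of the centroid therefore cannot give (1). The exponential column also shows that the first lower bound of Proposition 1 is attained when $s=0$.

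## 6 Proofs and Technical Details

We prove the results of Section 4 first, and then those of Sections 2 and 3.

### 6.1 Proof of Lemma 1

Write $D=\{t_-\le t\le t_+,\ z_1(t)\le z\le z_2(t)\}$, where $z_1$ is convex, $z_2$ is concave, and both are continuous. The function $M$ is continuous on $[t_-,t_+]$, locally Lipschitz inside, and zero beyond $t_+$. It suffices to prove
$$
FM'\le\tfrac32\,pM\tag{2}
$$
at each interior point where $z_1$ and $z_2$ are differentiable.

Translate so that this point is $t=0$ and $\int zf(0,z)\,dz=0$. Inequality (2) is unchanged when $f$ or the coordinate $z$ is multiplied by a positive constant. We may thus assume $V=1+\beta z+\lambda t$.

On the section $t=0$, substitute $x=z/V$. Then $dx=dz/V^2$ and $1/V=1-\beta x$. The centering condition becomes $\int x\,dx=0$, so the range of $x$ is symmetric. Rescale $z$ to make this range $[-1,1]$. Then
$$
|\beta|<1,\qquad z_2(0)=\frac1{1-\beta},\qquad z_1(0)=-\frac1{1+\beta},
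$$
and
$$
p=\int_{-1}^1(1-\beta x)\,dx=2,\qquad
M=\int_{-1}^1\frac{x^2\,dx}{1-\beta x}=\int_{-1}^1\frac{x^2\,dx}{1-\beta^2x^2}\ge\frac23 .
$$
Hence $\frac32pM\ge2$, and it remains to show $FM'\le2$.

Let $\alpha_i=z_i'(0)$. Because the section is centered, $M'(0)$ equals the derivative of $\int z^2f(t,z)\,dz$. Using $z^2V^{-4}dz=x^2dx$, we obtain
$$
M'=\alpha_2(1-\beta)-\alpha_1(1+\beta)-2\lambda .
$$
We may assume $M'>0$.

The map $(t,z)\mapsto(y,x)=(t,z)/V$ is injective on $D$, has Jacobian $V^{-3}$, and satisfies $1/V=1-\beta x-\lambda y$. So $F(0)$ is the area of the image of $D\cap\{t\le0\}$. On $D$ we have the tangent inequalities
$$
z_1(0)+\alpha_1t\le z\le z_2(0)+\alpha_2t .
$$
Dividing by $V$ and rearranging gives
$$
-1+\big(\alpha_1(1+\beta)+\lambda\big)y\le x\le1+\big(\alpha_2(1-\beta)-\lambda\big)y .
$$
This interval has length $2+M'y$. For $y\le0$, these inequalities describe a triangle of area $2/M'$. Thus $FM'\le2$. ∎

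### 6.2 Proof of Lemma 2

Put $V=g^{-1/3}$. If $\gamma=0$, then $g_\xi=g\mathbf 1_{\{\ell<0\}}$, which is good. Otherwise let $\tilde\ell=\ell/\gamma$.

If $\gamma>0$, then $g_\xi^{-1/3}=\max(V,\tilde\ell)$, which is convex.

If $\gamma<0$, then $g_\xi=V^{-3}-\tilde\ell^{-3}$ where $V<\tilde\ell$, and $g_\xi=0$ elsewhere. The epigraph of $g_\xi^{-1/3}$ is
$$
\big\{(x,y):\ y>0,\ \tilde\ell(x)>0,\ V(x)\le(y^{-3}+\tilde\ell(x)^{-3})^{-1/3}\big\}.
$$
It is convex because $(y^{-3}+v^{-3})^{-1/3}$ is concave for $y,v>0$.

Unless $\gamma=\ell(x)=0$, at most one $v$ satisfies $v\ell(x)=\gamma$. This gives the sum identity and, by dominated convergence, the continuity. ∎

### 6.3 Proof of Lemma 3

Let $E$ be the given set, and suppose $h(x)=H\ge c$. Put $\lambda=(c/H)^{1/(j+1)}$. On $x+\lambda(E-x)$, convexity gives $h^{-1/(j+1)}\le2H^{-1/(j+1)}$. Therefore
$$
1\ge2^{-(j+1)}H\lambda^jc=2^{-(j+1)}c^{1+j/(j+1)}H^{1/(j+1)},
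$$
which bounds $H$. ∎

### 6.4 Proof of Theorem 4

Suppose the ratio is larger at $t_2$ than at some $t_1<t_2$. Discard the part of $f$ with $t>t_2$, and change $t$ affinely so that $t_1=0$ and $t_2=1$. Subtract an affine function of $t$ from $z$ so that both sections are centered. Finally, normalize $F(1)=1$. Then $r=F(0)$ lies in $(0,1)$.

Choose a box $\Omega=[-R,1]\times[-R,R]$ containing the support. Let $\mu$ be area on $\Omega$ plus length on its two segments $t=0$ and $t=1$. For bounded good $g$ on $\Omega$, define
$$
\Lambda(g)=\Big(\iint g,\ \iint_{t\le0}g,\ \int zg(1,z)\,dz\Big),
$$
$$
J(g)=r^{3/2}\int z^2g(1,z)\,dz-\int z^2g(0,z)\,dz .
$$
We have $\Lambda(f)=(1,r,0)$ and $\delta:=J(f)>0$. Let $\mathcal G$ be the set of bounded good $g$ with $\Lambda(g)=(1,r,0)$ and $J(g)\ge\delta$. We do not require semicontinuity.

**Step 1: $\mathcal G$ is uniformly bounded.** Constants in this step depend only on $r$, $R$ and $\delta$.

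Take $g\in\mathcal G$ and let $p_g(t)=\int g(t,z)\,dz$. By the Borell–Brascamp–Lieb inequality (Borell, 1975; Brascamp and Lieb, 1976), convexity of $g^{-1/3}$ implies convexity of $p_g^{-1/2}$. Some $t_0\le0$ has $p_g(t_0)\ge r/R$. If also $p_g(1)\ge r/R$, then $p_g\ge r/R$ on $[0,1]$, and Lemma 3 applies with $j=1$. In either case, $p_g(1)\le C$.

Since $J(g)\ge\delta$, we have $\int|z|g(1,z)\,dz\ge\delta/R$. By centering, each half-line contributes at least $\delta/(2R)$. Put $\zeta=\delta/(4RC)$. The range $|z|\le\zeta$ contributes at most $\delta/(4R)$. Hence there are $z_+\ge\zeta$ and $z_-\le-\zeta$ with $g(1,z_\pm)\ge\delta/(4R^3)$.

There is also a point with $t\le0$ at which $g\ge r/(2R^2)$. These three points span a triangle of area at least $\zeta$. Since the superlevel sets of $g$ are convex, $g$ is bounded below on this triangle by a positive constant. Lemma 3 with $j=2$ gives the uniform bound.

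**Step 2: an extremal element exists.** Let $(g_i)$ be a sequence in $\mathcal G$. For each rational $a>0$, the sets $\{g_i>a\}$ are convex. Apply Blaschke's selection theorem to their closures, and separately to the closures of their intersections with the two segments. A diagonal argument gives a subsequence along which all their indicators converge $\mu$-almost everywhere. Along it, $g_i$ converges $\mu$-almost everywhere.

The function $g=\liminf g_i$ is good, because an upper limit of convex functions is convex. By bounded convergence, $\Lambda$, $J$ and $\int g^2d\mu$ pass to the limit. We can therefore choose $g\in\mathcal G$ that maximizes $J$ and, among the maximizers, maximizes $\int g^2d\mu$.

**Step 3: the extremal element is affine.** Normalize the four coefficients of $\xi=(\ell,\gamma)$ to lie on the sphere $S^3$. Consider the bounded odd map
$$
\xi\mapsto\Lambda(g_\xi)-\Lambda(g_{-\xi})\in\mathbb R^3 .
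$$
By Lemma 2, its first two coordinates are continuous. The third is continuous except possibly at the two points $\pm\xi_1$ where $\gamma=0$ and $\ell$ is proportional to $t-1$. Multiply the third coordinate by the distance to $\{\pm\xi_1\}$. The resulting map is odd and continuous, so it has a zero $\xi$ by the Borsuk–Ulam theorem.

This zero is not $\pm\xi_1$, since the first coordinate is $\pm1$ there. Nor does it have $\gamma=0$ and $\ell$ proportional to $t$, since the second coordinate would be $\pm r$. It follows that
$$
g_\xi+g_{-\xi}=g\quad\mu\text{-a.e.},\qquad\Lambda(2g_{\pm\xi})=(1,r,0).
$$
The two numbers $J(2g_{\pm\xi})$ average to $J(g)$, and neither can exceed it. So both functions are maximizers. Strict convexity of $\int g^2d\mu$ now forces $2g_\xi=2g_{-\xi}=g$ $\mu$-almost everywhere.

This excludes $\gamma=0$, for then $g_\xi(x)\in\{0,g(x)\}$. Replacing $\xi$ by $-\xi$ if necessary, take $\gamma>0$. At $\mu$-almost every point of $\{g>0\}$,
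$$
\max(g^{-1/3},\ell/\gamma)=2^{1/3}g^{-1/3}.
$$
At these points, $g^{-1/3}$ equals the affine function $V_*=2^{-1/3}\ell/\gamma$.

**Step 4: contradiction.** Let $D_*$ be the closure of $\{g>0\}$. It is convex with non-empty interior. Since $g$ is bounded, $V_*$ is positive on all of $D_*$. Let $g_*=V_*^{-3}\mathbf 1_{D_*}$, with associated functions $F_*$ and $M_*$.

We have $g=g_*$ almost everywhere in area, so $F_*(0)=r$ and $F_*(1)=1$. The line $t=0$ therefore meets the interior of $D_*$, and $g=g_*$ almost everywhere on that line. On the line $t=1$, we have $g\le g_*$ almost everywhere, and the section of $g$ is centered. Consequently
$$
M_*(0)\le\int z^2g(0,z)\,dz,\qquad M_*(1)\ge\int z^2g(1,z)\,dz .
$$
Lemma 1 gives $J(g)\le r^{3/2}M_*(1)-M_*(0)\le0$. This contradicts $J(g)\ge\delta$. ∎

### 6.5 Proof of Lemma 4

Fix linearly independent $w,v$. The pair $(Y,Z)=(w^\top X,v^\top X)$ has a density $f=V^{-3}$ with $V$ convex. Write $I(\varepsilon,u)$ for the integral over $(0,u)$ of the quantile function of $Y+\varepsilon Z$.

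Assume first that $f$ has the form in Theorem 4. The following second-derivative calculation goes back to Dupin's work on flotation; see Gouriéroux et al. (2000) for its counterpart for quantiles. Put
$$
H(\varepsilon,t)=\mathbb E(t-Y-\varepsilon Z)_+,\qquad m_j=\int z^jf(t-\varepsilon z,z)\,dz .
$$
Then $H_t=\mathbb P(Y+\varepsilon Z\le t)$ and $H_\varepsilon=-\mathbb E[Z\mathbf 1\{Y+\varepsilon Z\le t\}]$.

When $0<H_t<1$, the line $y+\varepsilon z=t$ meets the interior of $D$, and it meets the boundary in only two points. By dominated convergence, $H$ is $C^2$ there, with
$$
H_{tt}=m_0>0,\qquad H_{t\varepsilon}=-m_1,\qquad H_{\varepsilon\varepsilon}=m_2 .
$$
We have $I(\varepsilon,u)=ut-H(\varepsilon,t)$ at the solution of $H_t=u$. Implicit differentiation gives
$$
\partial_\varepsilon^2I(\varepsilon,u)=-\big(m_2-m_1^2/m_0\big).\tag{3}
$$
The expression in parentheses is $M$ for the sheared density $f(t-\varepsilon z,z)$, evaluated where $F=u$. By Theorem 4, for $0<u<u'<1$ the function
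$$
\varepsilon\mapsto u'^{-3/2}I(\varepsilon,u')-u^{-3/2}I(\varepsilon,u)\tag{4}
$$
has non-negative second derivative, and so is convex.

For general $f$, condition on compact convex sets that increase to the interior of $\{V<\infty\}$. The function $V$ is continuous on each of them. The conditional laws of $Y+\varepsilon Z$ converge weakly, together with their first absolute moments, so their quantile functions converge in $L^1(0,1)$. Thus (4) remains convex.

Divide (4) by $u'-u$ and let $u'\downarrow u$. The quantile function is continuous, so the limit is $u^{-3/2}\Psi_u(w+\varepsilon v)$. Hence $\Psi_u$ is convex on every line that misses the origin. Since $\Psi_u$ is continuous and $d\ge2$, it is convex on the remaining lines too. ∎

### 6.6 Proof of Theorem 1

**Sufficiency.** It is enough to treat the critical weight. A larger weight gives a convex combination of the critical threshold and the centroid threshold.

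For (a), the identity $I(w,1-\tau)=w^\top\mathbb EX-\tau c_\tau(w)$ gives
$$
\rho_\tau(w)=\frac{2(1-\tau)\Psi_{1-\tau}(w)+3w^\top\mathbb EX}{2+\tau},\tag{5}
$$
which is convex by Lemma 4.

For (b), put $\tau=k/n$. For $w\ne0$, the variable $U=F_w(Y_{[k]})$ has the law $\mathrm{Beta}(n-k+1,k)$, which does not depend on $w$. Given $U=u$, the $n-k$ lower scores are the order statistics of independent draws from the score law conditioned to lie below $Q(w,u)$. That law has mean $I(w,u)/u$. Therefore
$$
\mathbb E\Big[Y_{[k]}-\frac3{2(n-k)}\sum_{j>k}Y_{[j]}\Big]=\mathbb E\,\Psi_U(w).
$$
The sum of all scores has expectation $nw^\top\mathbb EX$. Substituting this gives
$$
\rho_{k,n}(w)=\frac{2(1-\tau)\,\mathbb E\Psi_U(w)+3w^\top\mathbb EX}{2+\tau}.
$$
With $U$ distributed as above, this formula also holds at $w=0$. The right side is convex by Lemma 4.

**Necessity.** Let $X$ be uniform on $\{|z|\le t\le1\}\times[0,1]^{d-2}$, and let $w_\varepsilon=(1,\varepsilon,0,\dots,0)$ with $|\varepsilon|<1$. The mean score is $2/3$.

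For $0\le y\le1-|\varepsilon|$, the condition $t+\varepsilon z\le y$ cuts out a triangle of probability $y^2/(1-\varepsilon^2)$. Hence
$$
Q(w_\varepsilon,u)=\sqrt{1-\varepsilon^2}\,\sqrt u\qquad\text{for }u\le\frac{1-|\varepsilon|}{1+|\varepsilon|}.\tag{6}
$$
For small $\varepsilon$, it follows that
$$
\rho^\theta_\tau(w_\varepsilon)=\frac{2\theta}{3\tau}+\Big(1-\frac\theta{\theta_\tau}\Big)\sqrt{1-\tau}\,\sqrt{1-\varepsilon^2}.
$$
If $\theta<\theta_\tau$, this has a strict local maximum at $0$ and is not convex. This proves (a).

For (b), represent $Y_{[j]}$ as $Q(w_\varepsilon,U_{[j]})$, where $U_{[j]}$ is the $j$-th largest of $n$ uniform variables. For every $u$, the two sides of (6) differ by at most $2|\varepsilon|$. For $j\ge2$, the probability that $U_{[j]}$ lies outside the range in (6) is $O(\varepsilon^2)$. Thus
$$
\mathbb EY_{[j]}=\sqrt{1-\varepsilon^2}\ \mathbb E\sqrt{U_{[j]}}+O(|\varepsilon|^3),\qquad j\ge2 .
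$$
Conditioning on $U_{[k]}$ gives $\sum_{j>k}\mathbb E\sqrt{U_{[j]}}=\frac23(n-k)\mathbb E\sqrt{U_{[k]}}$. Write the sum of the top $k$ scores as the total minus the rest. With $\tau=k/n$, we get
$$
\rho^\theta_{k,n}(w_\varepsilon)=\frac{2\theta}{3\tau}+\Big(1-\frac\theta{\theta_\tau}\Big)\mathbb E\sqrt{U_{[k]}}\,\sqrt{1-\varepsilon^2}+O(|\varepsilon|^3).
$$
For $\theta<\theta_\tau$, this again has a strict local maximum at $0$. ∎

**Remark.** The class $\mathcal C_1$ cannot be replaced by $\mathcal C_s$ for any $s>1$, even with bounded support. Take a density proportional to $(1+t)^{-\beta}$ on the same triangle, where $\beta=2+1/s<3$. Then $M\propto t^3(1+t)^{-\beta}$ and $F\propto\int_0^ty(1+y)^{-\beta}dy$, so
$$
\log\frac M{F^{3/2}}=\text{const}+\frac{\beta(3-\beta)}{24}t^2+O(t^3).
$$
The ratio increases near $0$. By (3), some function (4) is not convex. That function equals $\int_u^{u'}y^{-3/2}\Psi_y\,dy$, so by (5) some $\rho_\tau$ is not convex.

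### 6.7 Proofs of Proposition 1 and Corollary 1

The use of Jensen's inequality for expected order statistics follows van Zwet (1964) and Arab et al. (2024). We may assume $0<s<1$, since the case $s=0$ follows by letting $s\downarrow0$.

The population upper bound follows from $\rho^\theta_\tau\ge q_\tau$. For the lower bound, convexity of $S_w^{-s}$ gives
$$
S_w(\rho_\tau^\theta)^{-s}\le(1-\theta)\tau^{-s}+\frac\theta\tau\int_0^\tau a^{-s}da
=\tau^{-s}\Big(1+\frac{\theta s}{1-s}\Big)\le\tau^{-s}e^{\theta s/(1-s)}.
$$

For the sample upper bound, let $U$ be as in Section 6.6. Convexity of $1/F_w$ gives
$$
\frac1{F_w(\mathbb EY_{[k]})}\le\mathbb E\frac1U=\frac n{n-k}.
$$
Since $\rho^\theta_{k,n}\ge\mathbb EY_{[k]}$, its FPR is at most $k/n$.

For the sample lower bound, put $W_j=S_w(Y_{[j]})$. Given $W_k$, the $k-1$ smaller values are uniform order statistics on $(0,W_k)$. Therefore
$$
\frac1k\sum_{j\le k}\mathbb EW_j^{-s}\le\frac{\mathbb EW_k^{-s}}{1-s},\qquad
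\mathbb EW_k^{-s}\le(\mathbb EW_k^{-1})^s=\Big(\frac n{k-1}\Big)^s .
$$
Applying Jensen's inequality to $S_w^{-s}$ as before proves Proposition 1.

For Corollary 1, convexity follows from Theorem 1. Suppose the function is negative at $w$, and put $b=\rho_\tau(w)$. Then $-b>\rho^+_\sigma(-w)$, and the upper bound in Proposition 1 controls both error rates. Conversely, if $(w,b)$ has rates below the stated values, the lower bound gives $b>\rho_\tau(w)$ and $-b>\rho_\sigma^+(-w)$. Adding these inequalities finishes the proof. ∎

### 6.8 Proof of Theorem 2

Step 2 needs only the $k$-th largest score and the set of larger scores. Linear-time selection gives the stated cost.

Write $\rho=\rho_{k,n}$, $\varphi(w,b)=\mathbb EL(w^\top x^+-b)$ and $\Phi(w)=\varphi(w,\rho(w))$. Proposition 1 gives $q_\tau\le\rho\le q_{\tau'}$, and hence
$$
\mathcal R_\tau\le\Phi\le\mathcal R_{\tau'}.\tag{7}
$$

The mixed statistic of a batch is 1-Lipschitz in $w$. At $w_i\ne0$ it almost surely has gradient $g_i$. The conditional mean of $g_i$, given the past, is therefore $\nabla\rho(w_i)$. At $w_i=0$, the conditional mean is the gradient at a unit vector. This is a subgradient at $0$, because $\rho$ is convex and positively homogeneous. In both cases $\hat v_i=w_i^\top g_i-b_i$ has conditional mean $v_i=\rho(w_i)-b_i$ and conditional variance at most $B^2$.

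We use the standard bound for projected gradient steps. With step size $\eta$, initial distance at most $\Delta$ from a comparison point, and gradients of norm at most $\Gamma$, the linearized regret is at most $\Delta^2/(2\eta)+\eta T\Gamma^2/2$.

Fix $\|w^*\|\le B$ and compare the primal iterates with $(w^*,\rho(w^*))$. Here $\Delta^2\le2B^2$ and $\Gamma^2\le5G^2$. Convexity of $\varphi(w,b)+\lambda_i(\rho(w)-b)$ gives
$$
\mathbb E\sum_i\big[\varphi(w_i,b_i)+\lambda_iv_i\big]\le T\Phi(w^*)+\tfrac72BG\sqrt T .
$$
For the dual iterates, $\Delta\le G$ and $\Gamma\le2B$. On every sample path,
$$
G\Big(\sum_i\hat v_i\Big)_+\le\sum_i\lambda_i\hat v_i+\tfrac52BG\sqrt T .
$$
Also, $\mathbb E|\sum_i(\hat v_i-v_i)|\le B\sqrt T$. Combining the three bounds and using convexity of $\varphi$ and $\rho$, we obtain
$$
\mathbb E\big[\varphi(\bar w,\bar b)+G(\rho(\bar w)-\bar b)_+\big]\le\Phi(w^*)+\frac{7BG}{\sqrt T},
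$$
where $\bar b$ is the average of the $b_i$. The function $\varphi$ is non-decreasing and $G$-Lipschitz in $b$, so the expression in brackets is at least $\Phi(\bar w)$. Now apply (7). ∎

### 6.9 Proof of Theorem 3

**Reduction to log-concave laws.** Suppose $X$ has density $V^{-(d+1)}$. We use the classical projective lift to the convex set
$$
\{(\xi,\xi_0):\ \xi_0>0,\ \xi_0V(\xi/\xi_0)\le1\}.
$$
The substitution $(\xi,\xi_0)=v(x,1)$ has Jacobian $v^d$. It shows that this set has volume $1/(d+1)$, and that $\xi/\xi_0$ has the law of $X$ when $(\xi,\xi_0)$ is uniform on it. The classifier $(w,b)$ becomes $w^\top\xi-b\xi_0>0$. This correspondence preserves FPRs and convex combinations, so we may assume the law is log-concave.

**Upper bound.** The logarithmic derivative of $ae^{-\theta_a}$ is $1/a-6/(2+a)^2>0$. This function therefore increases from $0$ to $1/e$ on $(0,1)$, and $a$ is well defined.

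By Proposition 1, each classifier satisfies $\rho_a(w_r)\le q_\tau(w_r)\le b_r$. By Theorem 1, their convex combination satisfies $\rho_a(\bar w)\le\bar b$. If $\bar w=0$, its FPR is zero. Otherwise, concavity of $\log F_{\bar w}$ gives
$$
\log F_{\bar w}(\bar b)\ge(1-\theta_a)\log(1-a)+\frac{\theta_a}a\int_0^a\log(1-y)\,dy
\ge\Big(1-\frac{\theta_a}2\Big)\log(1-a).
$$
This is the upper bound. Its expansion follows from $a=\tau+\frac32\tau^2+O(\tau^3)$ and $\theta_a=\frac32\tau+O(\tau^2)$.

**Lower bounds.** Let $X$ be uniform on the simplex $\{x\ge0,\ \sum_jx_j\le1\}$, and put $\gamma=\tau/(1-\tau)$. Each of the $d$ rules
$$
\sum_jx_j+\gamma x_r>1
$$
has FPR $1-(1+\gamma)^{-1}=\tau$. Their average is $(1+\gamma/d)\sum_jx_j>1$, with FPR $1-(1+\gamma/d)^{-d}$. As $d\to\infty$, this tends to $1-e^{-\gamma}=\tau+\frac12\tau^2+O(\tau^3)$.

For $\tau>1/e$, take independent standard exponential coordinates and the rules $x_r>\log(1/\tau)$. Each has FPR $\tau$. Since $\log(1/\tau)<1$, the law of large numbers shows that the FPR of their average tends to 1. ∎

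## 7 Conclusion

For log-concave and other admissible negatives, convexity requires exactly the weight $3\tau/(2+\tau)$ on the centroid, both for population thresholds and for expected sample thresholds. On log-concave data, this reduces the wasted tolerance from a constant fraction to the optimal order $\tau^2$. The same result bounds the effect of averaging classifiers over random splits.

The shape assumption on the negatives is essential, and Theorem 2 concerns the population objective with fresh samples. It does not conflict with NP-hardness for arbitrary finite data. For averaging, we have determined the order of the excess FPR, while its leading constant remains between $1/2$ and $3/4$.
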